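# What Factor Averaging Optimizes: Convergence to a Personalized Objective for Low-Rank Layers with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server can aggregate factorized models by averaging the factor matrices (AFM), or by averaging the composed tensors and factorizing again (ACT). AFM is often regarded as an inexact ACT. We prove that in the long run it can optimize a different objective. We study the alternating local training of TDPFed with exact proximal steps, full participation and a small constant learning rate $\eta$.

Our main result concerns a rank-$R$ matrix layer with weight decay and analytic convex Lipschitz losses. The clients must disagree in every input direction, and one initial factor must exceed a threshold independent of $\eta$. AFM then enlarges that factor to scale $\eta^{-1/2}$. Consider the objective in which clients share only a subspace. If it is a Morse function and the number $\tau$ of local rounds is large, AFM converges to within $O(1/\tau)$ of one of its local minimizers, from almost every such initialization.

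For least squares with a simple spectrum, we identify the limit for every $\tau$. There AFM gives the clients a lower loss than ACT with balanced factors, by a margin that does not vanish with $\eta$. For CP tensors of any order and smooth losses, we prove weaker escape and instability results.

## I. Introduction

Low-rank factorization reduces the traffic of federated learning (FL) [2], because clients upload factor matrices in place of weight tensors. It also creates a difficulty: the product of averaged factors is not the average of the products. Work on federated low-rank adaptation (LoRA) [4] mostly treats this difference as an error to be removed [5]–[7].

The TDPFed framework of Wang et al. [1] gives evidence in the opposite direction. It combines a CP factorization with the personalized objective of [3], and tests both aggregation rules with equal hyperparameters. On CIFAR-10, AFM reaches about 91% accuracy and ACT reaches 75–77%. The usual drift analysis cannot produce such a gap at small learning rates. Over a bounded training time, both rules are small perturbations of gradient descent on one objective.

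We show that this picture fails after about $\eta^{-2}$ rounds. Disagreement between clients makes AFM rescale the factors. This is invisible in the composed tensor, so ACT discards it. For a matrix layer, the rescaling continues until one local step fits the first factor to the client's target. That factor has then become personal, while the other learns a shared representation. Reducing $\eta$ postpones this transition but does not prevent it. Our contributions are as follows.

1) For matrix layers with convex losses, under the assumptions of Section VI, we determine what AFM optimizes. If the shared-subspace objective is Morse and $\tau$ is large, the limit is almost always within $O(1/\tau)$ of a local minimizer of it. This bound improves with more local training.

2) For least squares with a simple spectrum, we find the limit for every $\tau$, without assuming that the clients' models share a subspace. This gives a strict separation from ACT with balanced factors, and the ratio of the two losses can be arbitrarily large.

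3) For CP tensors of any order and any smooth losses, we show that at small learning rates AFM with one local sweep leaves every compact set on which the clients' first-mode gradients never all vanish. A related instability holds for ordinary FedAvg. We do not identify the limit for orders above two.

Section II reviews earlier work. Sections III–V describe the model, the objectives and the algorithm. Section VI states the convergence results, Section VII compares the two rules, and Section VIII concludes. Proofs are in the Appendix.

## II. Related Works

The closest result is by Collins et al. [8]. They prove that FedAvg on a two-layer linear network recovers a shared representation, whereas distributed gradient descent does not. Their clients solve isotropic regression problems whose solutions lie exactly in one subspace, and the initial representation is scaled to the learning rate. Saunshi et al. [9] proved a related effect for Reptile with a one-dimensional subspace.

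We allow nonquadratic losses and matrix outputs, assume no common subspace, and fix the initialization before choosing $\eta$. Our theorem does not contain that of [8], which has a global rate, allows client sampling, and treats an exactly low-rank case that our Assumption 2 excludes.

FedRep [10] and partial personalization [11] optimize shared-representation objectives by keeping some parameters private. In our setting every factor is averaged. Ma and Obuchi [12] show, in an unconstrained feature model, that averaging heads leads to a Bures–Wasserstein barycenter. The bias of FedAvg on unfactorized convex problems is described in [13].

We borrow several tools. The imbalance between factors is conserved by gradient flow [14]. The second-order expansion of local training appears in [15], and slow drift of local SGD on the time scale $\eta^{-2}$ is studied in [16]. For least squares our limiting dynamics is Oja's subspace flow [17]. Our saddle-avoidance argument is the standard cone argument of stable manifold theory, used in the spirit of [18].

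## III. Preliminaries & System Model

### A. Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $[\![A^{(1)},\dots,A^{(N)}]\!]$ for the CP tensor with $R$-column factors $A^{(n)}$. For $N=2$ we write
$$W=AB^\top,\qquad A\in\mathbb R^{m\times R},\quad B\in\mathbb R^{n\times R},\quad R<n,$$
and let $P$ be the orthogonal projector onto the column space of $B$.

Rank-$R$ orthogonal projectors form the Grassmannian. A tangent vector at $P=UU^\top$, where $U^\top U=I$, is represented by an $n\times R$ matrix $X$ with $U^\top X=0$, and has length $\|X\|$. A function is *Morse* if its Hessian is nonsingular at every critical point.

### B. System Model

There are $K$ clients with losses $f_k$ and weights $p_k>0$ summing to one. The symbol $\mathbb E$ denotes the average $\sum_kp_k$. As in [1], [3], fix $\lambda>0$ and set
$$e_k(W)=\min_\theta\Big\{f_k(\theta)+\frac\lambda2\|\theta-W\|^2\Big\}.$$
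The minimizer $\hat\theta_k(W)$ is the *personalized model*. Its residual is
$$Y_k(W)=\hat\theta_k(W)-W=-\nabla e_k(W)/\lambda .$$
We write $F_k$ for $e_k$ as a function of the factors.

## IV. Two Objective Functions

The *consensus objective* asks for one low-rank model for all clients:
$$F(W)=\mathbb E\,e_k(W),\qquad F_R^*=\min_{\operatorname{rank}W\le R}F(W).$$
The *shared-subspace objective* lets each client choose its own first factor:
$$\varphi(P)=\mathbb E\min_{W=WP}e_k(W).$$
We measure the clients' performance in round $t$ by $J_t=\mathbb E\,e_k(A_kB_k^\top)$, where $(A_k,B_k)$ are the factors that client $k$ uploads.

## V. Training Strategy

### A. Local Training

We use the local training of [1] with exact personalized models and plain gradient steps. Starting from the broadcast factors, each client performs $\tau$ *local rounds*. In each, it computes $\theta=\hat\theta_k(W)$ at its current composed tensor and then performs $s'$ *sweeps*. A sweep takes one gradient step of size $\eta$ on $\frac\lambda2\|\theta-[\![A^{(1)},\dots,A^{(N)}]\!]\|^2$ in each factor, in order.

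Put $\varepsilon=\eta\lambda$ and $L=\tau s'$. For $N=2$, with $Y=\theta-AB^\top$, a sweep is
$$A^+=A+\varepsilon YB,\qquad B^+=B+\varepsilon(I-\varepsilon BB^\top)Y^\top A^+ .\tag{1}$$

### B. Global Model Aggregation

All clients participate in every round.

1) *AFM.* The server broadcasts $\mathbb EA_k^{(n)}$ for each $n$.

2) *ACT, for $N=2$.* The server takes a best rank-$R$ approximation of $\mathbb EA_kB_k^\top$ and broadcasts balanced factors of it, meaning $A^\top A=B^\top B$.

## VI. Convergence Analysis

We begin with a result for every order. Define $V_n=\mathbb E\|\nabla_{A^{(n)}}F_k\|^2$.

**Theorem 1** (Escape and instability). *Let $N\ge2$. Suppose that each $\hat\theta_k$ is single-valued and each $e_k$ is $C^4$. Let $\mathcal K$ be a compact set of factors, and let $\eta$ be sufficiently small.*

*(a) If $(L+1)V_1>(L-1)V_2$ on $\mathcal K$, no AFM trajectory stays in $\mathcal K$ for more than $O(\eta^{-2})$ consecutive rounds. For $L=1$ the condition is just $V_1>0$.*

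*(b) Replace the sweeps by $\tau\ge2$ simultaneous gradient steps on $F_k$, as in ordinary FedAvg. If $V_1+V_2>0$ on $\mathcal K$, then at every fixed point of AFM in $\mathcal K$ the Jacobian has an eigenvalue of modulus greater than one.*

From now on $N=2$, and we determine where the iterates go.

**Assumption 1** (Losses). $f_k(\theta)=\ell_k(\theta)+\frac\mu2\|\theta\|^2$, where $\mu>0$, $\ell_k$ is convex and real analytic, and $\|\nabla\ell_k\|\le\mu M$.

**Assumption 2** (Diversity). There is $\sigma>0$ such that $\mathbb E\,Y_k(W)^\top Y_k(W)\succeq\sigma I$ whenever $\|W\|\le5\sqrt R\,M$.

**Assumption 3** (Initialization). $\|A_0B_0^\top\|\le M$ and $d_0I\preceq B_0^\top B_0\preceq d_0'I$.

Assumption 1 covers softmax regression with weight decay, and least squares $f_k=\frac12\|\theta-\Theta_k\|^2$. For the minimizers $\Theta_k$ of the $f_k$, write
$$\bar\Theta=\mathbb E\Theta_k,\qquad \Sigma=\mathbb E(\Theta_k-\bar\Theta)^\top(\Theta_k-\bar\Theta),\qquad \omega=\frac{\mu}{\lambda+\mu}.$$
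For least squares, Assumption 2 is equivalent to $\Sigma\succ0$. In general, $\Sigma\succ0$ implies it for all small $\lambda$, because $\|\hat\theta_k(W)-\Theta_k\|\le(1-\omega)\|W-\Theta_k\|$.

Parameters are chosen in this order. The losses, $\lambda$, $\tau$ and $s'$ come first. Then $d_0$ is taken large enough and $d_0'>d_0$ is arbitrary. Finally $\eta$ is taken small enough. The lemmas below concern AFM under Assumptions 1–3 with this convention.

Put $G=B^\top B$, $S=\varepsilon G$ and $d_1=d_0/(4R)$. Call a broadcast state *admissible* if
$$\|W\|\le5\sqrt R\,M,\qquad G\succeq d_1I,\qquad S\preceq\tfrac54I .$$

**Lemma 1** (Bounded model). *If the states in rounds $0,\dots,t$ are admissible, then $\|W_{t+1}\|\le5\sqrt R\,M$.*

**Lemma 2** (Growth). *Fix $\delta_1\in(0,\frac14]$ before choosing $d_0$. Within $O(\eta^{-2}\log(1/\eta))$ rounds the trajectory reaches $\|I-S\|\le\delta_1/2$, through admissible states.*

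Given $P=UU^\top$ and a start $W^\circ$, consider the idealized local training
$$W_{k,0}=W^\circ,\qquad \theta_{k,j}=\hat\theta_k(W_{k,j}),\qquad W_{k,j+1}=\theta_{k,j}P .$$
Let $W^\circ(P)$ be the unique start with $\mathbb EW_{k,\tau}=W^\circ$. Using this start, define
$$X(P)=s'(I-P)\,\mathbb E\sum_{j=0}^{\tau-1}\theta_{k,j}^\top\theta_{k,j}\,U .\tag{2}$$

**Lemma 3** (Slow dynamics). *For all large $t$, we have $S_t=I+O(\eta^2)$ and $W_t=W^\circ(P_t)+O(\eta^2)$, and the uploaded models are $W_{k,\tau}+O(\eta^2)$. The step from $P_t$ to $P_{t+1}$ is $\varepsilon^2X(P_t)+O(\eta^4)$.*

**Lemma 4** (Limit). *Let $\psi$ be a smooth Morse function on the Grassmannian. There are $p_0,C_\psi>0$, depending only on $\psi$, with the following property. If $\|X/L+\nabla\psi\|_{C^1}\le p\le p_0$, then $P_t$ eventually stays within $C_\psi p+O(\eta^2)$ of one critical point of $\psi$. For almost every initialization, this point is a local minimizer, and $W_t$ and $B_tB_t^\top$ converge.*

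These lemmas give the main theorem.

**Theorem 2** (AFM minimizes the shared-subspace objective). *Let Assumptions 1 and 2 hold, and let $\varphi$ be Morse. There are $\tau_0$ and $C$, independent of $\tau,s',\eta$, such that the following holds for $\tau\ge\tau_0$, any $s'\ge1$, large $d_0$ and small $\eta$. From almost every initialization satisfying Assumption 3, $W_t$ and $B_tB_t^\top$ converge, and some local minimizer $P^*$ of $\varphi$ satisfies*
$$\|P_\infty-P^*\|\le\frac C\tau,\qquad |J_\infty-\varphi(P^*)|\le\frac C{\tau^2}.$$
*Moreover, $\eta\lambda B_t^\top B_t=I+O(\eta^2)$ for all large $t$.*

For least squares the limit is unique up to $O(\eta^2)$, and $\tau$ is unrestricted.

**Theorem 3** (Least squares). *Let $f_k=\frac12\|\theta-\Theta_k\|^2$ with $\Sigma\succ0$, and let $\tau,s'\ge1$. Define*
$$\gamma_\tau=1-\frac1\tau\sum_{j=1}^\tau(1-\omega)^j,\qquad \mathcal M_\tau=\bar\Theta^\top\bar\Theta+\gamma_\tau\Sigma .$$
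*Suppose that $\mathcal M_\tau$ has distinct eigenvalues, and let $P_\tau$ project onto its top $R$ eigenvectors. For large $d_0$, small $\eta$ and almost every initialization satisfying Assumption 3, $W_t$ and $B_tB_t^\top$ converge. Up to errors $O(\eta^2)$, we have $P_\infty=P_\tau$, $W_\infty=\bar\Theta P_\tau$ and*
$$J_\infty=\frac{\lambda\omega}2\Big[\mathbb E\|\Theta_k\|^2-\operatorname{tr}P_\tau\big(\bar\Theta^\top\bar\Theta+(1-(1-\omega)^{2\tau})\Sigma\big)\Big].\tag{3}$$

**Remark 1.** The global minimizer of $\varphi$ for least squares is the top eigenspace of $\bar\Theta^\top\bar\Theta+\Sigma$, and $\gamma_\tau\to1$ as $\tau\to\infty$ or $\lambda\to0$. The consensus optimum uses $\bar\Theta^\top\bar\Theta$ alone. Since $\gamma_\tau\ge\omega$ does not depend on $\eta$, the discrepancy persists at arbitrarily small learning rates.

**Remark 2.** Small factor gradients, the criterion used in [1], do not reveal this discrepancy. At the limit in Theorem 3, $\|A\|=O(\sqrt\eta)$ and the factor gradient of $F$ is $O(\sqrt\eta)$. Yet every exact stationary point satisfies $(W-\bar\Theta)^\top W=0$. This fails at $\bar\Theta P_\tau$ unless $P_\tau$ commutes with $\bar\Theta^\top\bar\Theta$.

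## VII. Model Aggregation Strategy Comparison

ACT behaves as the usual analysis predicts.

**Proposition 1.** *Under Assumption 1, from a fixed initialization and for small $\eta$, the factors of ACT are bounded uniformly in $t$ and $\eta$. Furthermore,*
$$\frac1T\sum_{t<T}\|\nabla_{A,B}F\|^2=O\Big(\frac1{\eta T}+\eta\Big),\qquad J_t\ge F_R^*-O(\eta)\ \text{ for all }t .$$

**Corollary 1** (Separation). *In the setting of Theorem 3, with the same hyperparameters and initialization for both rules,*
$$\inf_tJ_t^{\rm ACT}-J_\infty^{\rm AFM}\ \ge\ \frac{\lambda\omega}{2}\,\gamma_\tau R\,\lambda_{\min}(\Sigma)-O(\eta).$$
*The ratio $\inf_tJ_t^{\rm ACT}/J_\infty^{\rm AFM}$ is unbounded over such instances and choices of $\tau$ and $\eta$.*

For least squares $f_k(\hat\theta_k(W))=(1-\omega)e_k(W)$, so the same comparison holds for the personalized models. Balanced refactorization restores the scale of the factors in every round, which removes the growth on which AFM's advantage depends.

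## VIII. Conclusion

For convex low-rank matrix layers under our assumptions, factor averaging turns itself into a partially personalized method and converges near a local minimizer of the shared-subspace objective. For least squares this makes it strictly better for the clients than balanced tensor averaging at the same small learning rate.

The results describe one mechanism by which AFM can outperform ACT. They do not cover the experiments of [1], which use deep networks, mini-batches and Adam. Identifying the limit for higher-order CP layers, for simultaneous local steps and under client sampling remains open.

## Appendix

### A. Some Useful Results

Under Assumption 1, the optimality condition for $\hat\theta_k$ gives
$$\hat\theta_k(W)=(1-\omega)W+\omega Z,\qquad Z=-\nabla\ell_k(\hat\theta_k(W))/\mu,\qquad\|Z\|\le M.\tag{4}$$
The map $\hat\theta_k$ is analytic. Its derivative $\lambda(\lambda I+\nabla^2f_k)^{-1}$ has operator norm at most $1-\omega$. Hence $\lambda\omega I\preceq\nabla^2e_k\preceq\lambda I$.

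In Appendices A–C, $O(1)$ denotes a scalar or matrix bounded independently of $\eta$, $d_0$ and $t$. The constants $c,C>0$ are likewise independent of these.

Consider a round that starts from an admissible state, and let $d=\lambda_{\min}(G)\ge1$. Index the sweeps by $j$, and write $\delta A,\delta B$ for the increments in a sweep. We have $A=WBG^{-1}=O(1)G^{-1/2}$ and $\varepsilon G=O(1)$. Induction over the $L$ sweeps in (1) therefore gives $Y=O(1)$ and
$$\begin{aligned}A_{k,j}&=O(1)G^{-1/2},&\delta A_{k,j}&=\varepsilon\,O(1)G^{1/2},\\ B_{k,j}&=O(1)G^{1/2},&\delta B_{k,j}&=\varepsilon\,O(1)G^{-1/2}.\end{aligned}\tag{5}$$
A superscript $+$ now denotes the next broadcast state. By (5),
$$G^+=G^{1/2}\big(I+O(\varepsilon/d)\big)G^{1/2}.\tag{6}$$

Let $H=A^\top A$, and define
$$\Gamma=\mathbb E\sum_j\delta A_{k,j}^\top A_{k,j+1},$$
$$V=\mathbb E(A_{k,L}-A^+)^\top(A_{k,L}-A^+)+\mathbb E\sum_j\delta A_{k,j}^\top\delta A_{k,j}.$$
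Telescoping $A_{k,j}^\top A_{k,j}$ gives the first relation below. The lower bound on $V$ is Assumption 2 applied to the first sweep, and the rest follows from (5):
$$\Gamma+\Gamma^\top=H^+-H+V,\qquad \sigma\varepsilon^2G\preceq V\preceq C\varepsilon^2G,\qquad \Gamma=\varepsilon G^{1/2}O(1)G^{-1/2}.\tag{7}$$

Equation (1) gives the exact identity
$$B_{k,j}^\top\delta B_{k,j}=(I-\varepsilon B_{k,j}^\top B_{k,j})\,\delta A_{k,j}^\top A_{k,j+1}.$$
By (5),
$$\varepsilon B_{k,j}^\top B_{k,j}-S=\varepsilon^2\big(G^{1/2}O(1)G^{-1/2}+G^{-1/2}O(1)G^{1/2}\big).$$
Thus replacing $B_{k,j}$ by $B$ on either side of the identity costs $\varepsilon^2G^{-1/2}O(1)G^{-1/2}$. The term $(B^+-B)^\top(B^+-B)$ has the same form. Consequently,
$$G^+-G=(I-S)\Gamma+\Gamma^\top(I-S)+\varepsilon^2G^{-1/2}O(1)G^{-1/2}.\tag{8}$$

### B. Proof of Lemma 1

We compare the whole history with a recursion whose second factor is frozen at $B_*=B_{t+1}$. By (6), $G_*\succeq\frac12d_1I$ and $S_*\preceq\frac32I$.

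Number all local rounds so far by $i=0,\dots,T-1$, where $T=(t+1)\tau$. During local round $i$, (5) gives
$$\|A\|\le Cd_1^{-1/2},\qquad \|B-B_*\|\le b_i:=C\varepsilon(T-i)d_1^{-1/2}.$$
Let $A_i$ be a client's first factor at the start of that local round. By (1) and (4), each of its sweeps satisfies
$$\delta A=-AS_*+(1-\omega)A_iS_*+\varepsilon\omega ZB_*+\varepsilon O(b_i)+\varepsilon O(b_id_1^{-1/2})B_* .$$

Let $v$ be a unit eigenvector of $G_*$ with eigenvalue $g$. Put
$$u=B_*v/\sqrt g,\qquad \alpha_i=\sqrt g\,\mathbb EA_iv,\qquad x=\omega\big(1-(1-\varepsilon g)^{s'}\big).$$
Then $\omega\varepsilon g/2\le x\le3/2$, so $|1-x|\le1-x/3$. Aggregation does not change $\mathbb EA_i$. Summing over the $s'$ sweeps and averaging gives
$$\alpha_{i+1}=(1-x)\alpha_i+x\,(\mathbb EZ)u+O\big(\varepsilon^2(T-i)g/d_1\big).$$
Also $\alpha_0=W_0u+O(\varepsilon T/d_1)$ and $\alpha_T=W_{t+1}u$. Therefore
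$$\|W_{t+1}u\|\le M+3M+\frac{C\varepsilon T}{d_1}(1-x/3)^T+\frac{C\varepsilon^2g}{d_1x^2}\le4M+\frac C{d_1^2}.$$
This is at most $5M$ when $d_0$ is large. The $R$ vectors $u$ form an orthonormal basis of the column space of $B_*$, which contains the row space of $W_{t+1}$. The claim follows. ∎

### C. Proof of Lemma 2

Put $\delta_0=\delta_1/(2\sqrt R)$. We show by induction that the states remain admissible while $t\le\varepsilon^{-9/4}$ and all earlier states have $\varepsilon d\le1-\delta_0$. Lemma 1 supplies the bound on $W$.

*Largest eigenvalue.* By (7), $\varepsilon\Gamma=O(\varepsilon^{3/2})$. With $\Lambda=I-\varepsilon H=I+O(\varepsilon)$, equations (7) and (8) give
$$I-S^+=(I-\varepsilon\Gamma)^\top(I-S)(I-\varepsilon\Gamma)+O(\varepsilon^3),$$
$$(I-\varepsilon\Gamma)^\top\Lambda(I-\varepsilon\Gamma)=\Lambda^+-\varepsilon V+O(\varepsilon^{5/2}).$$
So if $I-S\succeq-\delta\Lambda$ with $0\le\delta\le1$, then $I-S^+\succeq-(\delta+C\varepsilon^{5/2})\Lambda^+$. Initially $\delta=0$. Hence
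$$S_t\preceq(1+C\varepsilon^{1/4})I\qquad\text{for }t\le\varepsilon^{-9/4}.\tag{9}$$

*Smallest eigenvalue.* Let $D=G-H$, and use the potential
$$\Psi=\operatorname{tr}D^{-1}-\varepsilon\operatorname{tr}(G^{-1}H).$$
Since $H=G^{-1/2}O(1)G^{-1/2}$,
$$D^{-1}=G^{-1}+G^{-3/2}O(1)G^{-3/2},\qquad D^{-2}=G^{-2}+G^{-3/2}O(1/d)G^{-3/2}.$$
In particular, $\frac12\operatorname{tr}G^{-1}\le\Psi\le2\operatorname{tr}G^{-1}$ when $d_0$ is large.

By (7) and (8), the increment $\Delta=D^+-D$ is
$$\Delta=V-S\Gamma-\Gamma^\top S+\varepsilon^2G^{-1/2}O(1)G^{-1/2}.$$
Using $\varepsilon G=O(1)$, we obtain
$$G^{-1/2}\Delta G^{-1/2}=O(\varepsilon/d),\qquad G^{-3/2}\Delta G^{-3/2}=O(\varepsilon^2/d^2).$$
The first estimate bounds the second-order remainder in the expansion of $(D+\Delta)^{-1}$. The second lets us replace $D^{-2}$ by $G^{-2}$ in the first-order term. This gives
$$\operatorname{tr}(D^+)^{-1}-\operatorname{tr}D^{-1}=-\operatorname{tr}(G^{-2}V)+\varepsilon\operatorname{tr}\big(G^{-1}(H^+-H+V)\big)+O(\varepsilon^2/d^3).$$
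By (6), the increment of $\varepsilon\operatorname{tr}(G^{-1}H)$ is $\varepsilon\operatorname{tr}(G^{-1}(H^+-H))+O(\varepsilon^2/d^3)$. Subtracting,
$$\Psi^+-\Psi=-\operatorname{tr}\big(G^{-2}(I-S)V\big)+O(\varepsilon^2/d^3).$$

Evaluate the trace in an eigenbasis of $G$, using (7). The smallest eigenvalue contributes at least $\sigma\delta_0\varepsilon^2/d$. Only eigenvalues above $1/\varepsilon$ contribute negatively, and by (9) their total is $O(\varepsilon^{1/4}\varepsilon^2/d)$. For large $d_0$ and small $\varepsilon$, we conclude that
$$\Psi^+\le(1-c\varepsilon^2)\Psi .$$

Hence $1/d\le2\Psi\le2\Psi_0\le4R/d_0$, which closes the induction. Admissible states have $\Psi\ge c\varepsilon$. So $\varepsilon d>1-\delta_0$ must occur within $O(\varepsilon^{-2}\log(1/\varepsilon))<\varepsilon^{-9/4}$ rounds. At that time, (9) gives $\|I-S\|\le\delta_1/2$. ∎

### D. Proof of Lemma 3

Put $a=A/\sqrt\varepsilon$, $U=\sqrt\varepsilon B$ and $\kappa=\varepsilon^2$. Then $W=aU^\top$ and $S=U^\top U$, and a sweep is
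$$a^+=a+YU,\qquad U^+=U+\kappa(I-UU^\top)Y^\top a^+ .$$
A global round is analytic in $(a,U,\kappa)$. On compact sets, with errors measured in $C^1$, it therefore has the form
$$a^+=\Phi(a,U)+O(\kappa),\qquad U^+=U+\kappa\,\Xi(a,U)+O(\kappa^2).\tag{10}$$
Here $\Phi$ is the average result of local training with $U$ frozen. Along that training,
$$\Xi=(I-UU^\top)\,\mathbb E\sum_jY_{k,j}^\top a_{k,j+1},\qquad U^\top\Xi=(I-S)\hat\Gamma,\qquad \hat\Gamma=\mathbb E\sum_j\delta a_{k,j}^\top a_{k,j+1}.$$

With $U$ frozen, a local round is $a\mapsto a+Y_k(aU^\top)U\sum_{i<s'}(I-S)^i$. At $S=I$ this is $a\mapsto\hat\theta_k(aU^\top)U$, which has Lipschitz constant at most $1-\omega$. Choose $\delta_1\le\frac14$ so that the constant is at most $q=1-\omega/2$ whenever $\|I-S\|\le\delta_1$.

In this region $\Phi(\cdot,U)$ has a unique fixed point $a^\circ(U)$, which is smooth in $U$. The recursion of Appendix B with constant $B$ gives $\|a^\circ U^\top\|\le3\sqrt R\,M$. So Assumption 2 applies at $a^\circ$, and the telescoping identity in (7) yields
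$$\hat\Gamma+\hat\Gamma^\top\succeq\sigma S\qquad\text{at }a=a^\circ(U).\tag{11}$$

Write $y=a-a^\circ(U)$ and $e=I-S$. While $\|e\|\le\delta_1$, Lemma 1 keeps the state admissible and bounded, and $\|y^+\|\le q\|y\|+C\kappa$. Start at the time given by Lemma 2. After $O(\log(1/\kappa))$ rounds we have $y=O(\kappa)$, and $e$ has changed by $o(1)$. From then on,
$$e^+=e-\kappa(e\hat\Gamma+\hat\Gamma^\top e)+O(\kappa^2),$$
with $\hat\Gamma$ evaluated at $a^\circ(U)$. By (11),
$$\langle e,e\hat\Gamma+\hat\Gamma^\top e\rangle=\operatorname{tr}\big(e^2(\hat\Gamma+\hat\Gamma^\top)\big)\ge c\|e\|^2 .$$
Thus $\|e^+\|\le(1-c\kappa)\|e\|+C\kappa^2$. The trajectory never leaves the region, and eventually $e=O(\kappa)$.

At $S=I$, every sweep of a local round has $a^+=\theta U$ and $(I-P)Y^\top=(I-P)\theta^\top$. Hence frozen training is the idealized training of Section VI, $a^\circ U^\top=W^\circ$, and $\Xi(a^\circ,U)$ equals (2). The claims follow from (10). ∎

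### E. Proof of Lemma 4

*Step 1: the trajectory settles near one critical point.* Put $p'=p+C\kappa>0$. By Lemma 3, the late steps have the form $\kappa L(-\nabla\psi+\text{error})$, with error at most $p'$. In this step, the constants $c,C_1,C_2,C_3$ depend only on $\psi$.

Call $P$ *slow* if $\|\nabla\psi(P)\|\le2p'$. Since $\psi$ is Morse, a step that starts at a slow point has both endpoints within $C_1p'$ of a critical point. Both values of $\psi$ are then within $C_1p'^2$ of the critical value. Any other step decreases $\psi$ by at least $\frac14\kappa L\|\nabla\psi\|^2$, and hence by at least $c\|\nabla\psi\|$ times its length.

Therefore slow points near some critical point $P_c$ are visited infinitely often. Suppose that after such a visit the trajectory reaches distance $C_2p'$ from $P_c$. Near $P_c$, $\|\nabla\psi\|$ is comparable to the distance from $P_c$. If $C_2$ is large, crossing this annulus takes $\psi$ below the level $\psi(P_c)-C_3p'^2$, where $C_3>C_1$.

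For small $p'$, this level is more than $C_1p'^2$ away from every critical value. Only steps from slow points can increase $\psi$, so the level cannot be crossed upward. This contradicts the recurrence. Hence $P_t$ eventually stays within $r=O(C_2p')$ of $P_c$.

*Step 2: the local Jacobian.* The round map commutes with $(a,U)\mapsto(aO,UO)$ for orthogonal $O$, so it descends to the quotient. Take normal coordinates $\xi$ at $P_c$ and a smooth orthonormal frame $Q(\xi)$. Each nearby class has a unique representative with $U=Q(\xi)(I-e)^{1/2}$, so $(\xi,e,y)$ are coordinates on the quotient.

Restoring this form after a round uses a rotation $I+\kappa\Omega+O(\kappa^2)$ with $\Omega$ skew. Thus, in $C^1$,
$$e^+=e-\kappa\big(e\hat\Gamma+\hat\Gamma^\top e+e\Omega-\Omega e\big)+O(\kappa^2).$$
The commutator is orthogonal to $e$. On the convex box $\|\xi\|\le r$, $\|e\|,\|y\|\le C\kappa$, the Jacobian is therefore
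$$\begin{pmatrix}I-\kappa L(\nabla^2\psi(P_c)+E)&O(\kappa)&O(\kappa)\\O(\kappa^2)&\mathcal E&O(\kappa^2)\\O(\kappa)&O(\kappa)&\mathcal Y\end{pmatrix}.$$
In operator norm, $\|\mathcal E\|\le1-c\kappa$ and $\|\mathcal Y\|\le q+O(\kappa)$. The norm of $E$ is at most $O(\kappa)$ plus $p+r$ times a constant depending only on $\psi$. For small $p_0$, it is thus small relative to the least absolute eigenvalue of the Hessian.

Split $\xi=(\xi_s,\xi_u)$ along the positive and negative eigenspaces of the Hessian. For the difference of two points in the box, use the norm
$$\nu=\max\{\|\xi_s\|,\ \|\xi_u\|,\ \beta\|e\|,\ \beta\|y\|\}.$$
Choose $\beta$ large, and then $\kappa$ small. Integrating the Jacobian along the segment between the points gives two facts:

- After one round, each of $\|\xi_s\|$, $\beta\|e\|$ and $\beta\|y\|$ is at most $(1-c\kappa)\nu$.
- If $\|\xi_u\|=\nu$, then after one round $\|\xi_u\|\ge(1+c\kappa)\nu$.

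*Step 3: convergence and saddles.* If $P_c$ is a local minimizer, $\xi_u$ is absent. Applying the first fact to consecutive iterates shows that they converge in the quotient. Hence $W_t$ and $B_tB_t^\top$ converge.

Otherwise, two distinct trajectories that stay in the box forever must have $\|\xi_u\|<\nu$, since equality would persist and force exponential separation. The points whose trajectories stay in the box thus lie on a Lipschitz graph over $(\xi_s,e,y)$. This is a null set, and so is its lift from the quotient.

The round map is analytic on the whole space of factors. Its Jacobian at $A=B=0$ is $I+O(\varepsilon)$, so its Jacobian determinant vanishes only on a null set. Preimages of null sets are therefore null. A union over all times and the finitely many critical points completes the proof. ∎

### F. Proofs of Theorems 2 and 3

*Theorem 2.* The constants in this proof are independent of $\tau$ and $s'$. The idealized iteration $a\mapsto\hat\theta_k(aU^\top)U$ is a $(1-\omega)$-contraction. Its fixed point $a_k^*(U)$ minimizes $e_k(aU^\top)$. The start $a^\circ$ is bounded, so
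$$\|a_{k,j}-a_k^*\|\le C(1-\omega)^j,$$
where $j$ now counts local rounds.

Let $\partial$ denote differentiation along $\{U:U^\top U=I\}$. Differentiating the iteration gives $\|\partial a_{k,\tau}\|\le(1-\omega)\|\partial a^\circ\|+C$. Since $a^\circ=\mathbb Ea_{k,\tau}$, the derivative $\partial a^\circ$ is bounded. Subtracting the differentiated fixed-point equation gives
$$\|\partial a_{k,j+1}-\partial a_k^*\|\le(1-\omega)\|\partial a_{k,j}-\partial a_k^*\|+C(1-\omega)^j .$$
Hence $\theta_{k,j}$ converges to $\theta_k^*=\hat\theta_k(a_k^*U^\top)$ in $C^1$, with summable errors.

We have $a_k^*=\theta_k^*U$, so the envelope theorem gives
$$\nabla\varphi=-\lambda(I-P)\,\mathbb E\,\theta_k^{*\top}\theta_k^*U .$$
Comparing with (2) yields $\|X/L+\nabla\varphi/\lambda\|_{C^1}\le C/\tau$. Lemma 4 with $\psi=\varphi/\lambda$ gives convergence and, for small $\eta$, the bound on $P_\infty$.

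By Lemma 3 and the smoothness of $e_k$, $J_\infty$ differs from $\varphi(P_\infty)$ by at most $C(1-\omega)^{2\tau}$, plus a term that vanishes with $\eta$. Since $P^*$ is critical, $|\varphi(P_\infty)-\varphi(P^*)|\le C/\tau^2$. The claim about $B_t^\top B_t$ is in Lemma 3. ∎

*Theorem 3.* Here $\hat\theta_k(W)=(1-\omega)W+\omega\Theta_k$ and $e_k=\frac{\lambda\omega}2\|W-\Theta_k\|^2$. Hence $W^\circ=\bar\Theta P$ and
$$W_{k,j}=\bar\Theta P+\big(1-(1-\omega)^j\big)(\Theta_k-\bar\Theta)P .\tag{12}$$
Substitution in (2) gives $X/L=\omega(I-P)\mathcal M_\tau U=-\nabla\psi$, where $\psi=-\frac\omega2\operatorname{tr}(P\mathcal M_\tau)$.

The critical points of $\psi$ are the spans of $R$ eigenvectors of $\mathcal M_\tau$. The Hessian eigenvalues are $\omega$ times the differences between an included and an excluded eigenvalue. So $\psi$ is Morse, and $P_\tau$ is its only local minimizer. Lemma 4 with $p=0$, Lemma 3 and (12) give the claims. ∎

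### G. Proof of Theorem 1

All estimates are uniform on $\mathcal K$, and gradients are taken in the factors.

(a) Put $D=\|A^{(2)}\|^2-\|A^{(1)}\|^2$. In one sweep, let $W'=W+\delta W$ be the composed tensor after the first factor has moved. Multilinearity gives
$$\langle A^{(1)},\delta A^{(1)}\rangle=\varepsilon\langle\theta-W,W\rangle,\qquad \langle A^{(2)},\delta A^{(2)}\rangle=\varepsilon\langle\theta-W',W'\rangle,$$
and $\varepsilon\langle\theta-W,\delta W\rangle=\|\delta A^{(1)}\|^2$. So the sweep changes $D$ by
$$\|\delta A^{(1)}\|^2+\|\delta A^{(2)}\|^2-2\varepsilon\langle\delta W,W'\rangle .$$
Each increment is $\delta A^{(n)}=-\eta\nabla_{A^{(n)}}F_k+O(\eta^2)$, with the gradient taken at the broadcast point. The last term therefore averages to $O(\eta^2\|\nabla F\|+\eta^3)$.

Aggregation adds to $D$ the variance across clients of $A_k^{(1)}$, minus that of $A_k^{(2)}$. These variances are $\eta^2L^2(V_n-\|\nabla_{A^{(n)}}F\|^2)+O(\eta^3)$. In total,
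$$D^+-D=\eta^2L\big[(L+1)V_1-(L-1)V_2\big]+O(\eta^2\|\nabla F\|+\eta^3).$$

Also $F^+-F=-\eta L\|\nabla F\|^2+O(\eta^2)$. Suppose the trajectory spends $T=\lceil C_0\eta^{-2}\rceil$ consecutive rounds in $\mathcal K$. Then $\sum\|\nabla F\|^2=O(1/\eta)$, and Cauchy–Schwarz gives $\eta^2\sum\|\nabla F\|=O(\sqrt\eta)$. Thus $D$ grows by at least $cC_0-O(\sqrt\eta)$. This exceeds its range on $\mathcal K$ if $C_0$ is large and $\eta$ is small.

(b) Taylor expansion shows that the round map is, in $C^1$,
$$z\mapsto z-\eta\tau\nabla\tilde F(z)+O(\eta^3),\qquad \tilde F=F-\frac{\eta(\tau-1)}4\,\mathbb E\|\nabla F_k\|^2 .$$
At a fixed point, $\nabla\tilde F=O(\eta^2)$.

Consider the curve $z(s)=(e^sA^{(1)},e^{-s}A^{(2)},A^{(3)},\dots)$. Every $F_k$ is constant along it. The quantities $V_1$ and $V_2$ are multiplied by $e^{-2s}$ and $e^{2s}$, and the other $V_n$ are constant. Therefore
$$\langle z',\nabla^2\tilde F\,z'\rangle+\langle\nabla\tilde F,z''\rangle=-\eta(\tau-1)(V_1+V_2)\le-c\eta .$$
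So the symmetric matrix $I-\eta\tau\nabla^2\tilde F$ has an eigenvalue at least $1+c\eta^2$.

The Jacobian differs from this matrix by $O(\eta^3)$. By the Bauer–Fike theorem and continuity of eigenvalues, it has an eigenvalue within $O(\eta^3)$ of that one. ∎

### H. Proofs of Proposition 1 and Corollary 1

Since $F$ is strongly convex in $W$, balanced factors are bounded on its sublevel sets. For bounded factors,
$$\mathbb EA_kB_k^\top=(\mathbb EA_k)(\mathbb EB_k)^\top+O(\eta^2).$$
The product on the right has rank at most $R$, so the best rank-$R$ approximation is within $O(\eta^2)$ of it. Hence
$$F(W^+)\le F(W)-\eta L\|\nabla_{A,B}F\|^2+C\eta^2 .$$
By convexity, $\langle\nabla_AF,A\rangle=\langle\nabla F(W),W\rangle\ge F(W)-F(0)$. So for small $\eta$, $F$ decreases whenever $F(W)\ge F(0)+1$. By induction, $F(W_t)\le\max\{F(W_0),F(0)\}+2$ for all $t$.

Summing the descent inequality gives the gradient bound. Local training moves bounded factors by $O(\eta)$, so $J_t=F(W_t)+O(\eta)\ge F_R^*-O(\eta)$. This proves Proposition 1.

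For the corollary, let $\Lambda_R(\cdot)$ be the sum of the $R$ largest eigenvalues. The Eckart–Young theorem gives
$$F_R^*=\frac{\lambda\omega}2\big[\mathbb E\|\Theta_k\|^2-\Lambda_R(\bar\Theta^\top\bar\Theta)\big]\ge\frac{\lambda\omega}2\operatorname{tr}\Sigma .$$
Since $1-(1-\omega)^{2\tau}\ge\gamma_\tau$, equation (3) gives
$$J_\infty^{\rm AFM}\le\frac{\lambda\omega}2\big[\mathbb E\|\Theta_k\|^2-\Lambda_R(\mathcal M_\tau)\big]+O(\eta^2).$$
Weyl's inequality gives $\Lambda_R(\mathcal M_\tau)\ge\Lambda_R(\bar\Theta^\top\bar\Theta)+\gamma_\tau R\lambda_{\min}(\Sigma)$, which proves the gap.

Finally, take $K>n$ distinct targets whose rows lie in one $R$-dimensional subspace, and perturb them generically. As the perturbation tends to zero and $\tau\to\infty$, with $\eta$ small enough at each stage, the upper bound for AFM tends to zero. Meanwhile $\operatorname{tr}\Sigma$ stays bounded below. ∎
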